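# Stateless Flow Control without Synchronized Rounds: Inertia versus Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stateless flow control mechanism of Awerbuch and Khandekar, edge prices grow exponentially in the load with steepness $\mu$. Agents ignore relative profits below an *inertia* $\alpha$, and change their flows by a fraction $\beta$ at a time. The analysis assumes synchronized rounds. We ask what happens when an adversary interleaves the agents' reads and writes, so that a reading may be arbitrarily stale when it is acted upon. Up to constants, the answer is:

> The mechanism survives asynchrony if $\beta\mu\ll\alpha$, and fails if $\beta\mu\gg\alpha$.

With suitable parameters, and from any feasible flow, it stays feasible and becomes permanently $1-\epsilon$ optimal after $\tilde O(\epsilon^{-4})$ asynchronous rounds. It needs no clock and no bound on the delays.

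We also prove two lower bounds for monotone multiplicative rules with exponential prices, when the number of commodities and the range of benefits are large enough. First, if $\beta\mu\gg\alpha$, a fair schedule on a single edge keeps the throughput at a small fraction of the optimum forever. In particular, no positive speed is safe without inertia. Second, every correct rule of this kind with comparable upward and downward speeds needs $\Omega(\epsilon^{-4})$ asynchronous rounds.

## 1 Introduction

This paper asks how much timing coordination greedy agents need in order to share a network efficiently. In the flow control problem each agent owns a fixed path and chooses only its rate. The objective is to maximize the total benefit subject to the edge capacities.

Awerbuch and Khandekar [3] solve this problem approximately in poly-logarithmic time, with agents that remember only their current rates. Their mechanism has three ingredients: a penalty, inertia, and a speed limit. It has no global clock, but its rounds are perfectly synchronized. The proof uses this at its first step. Prices hardly move within a round, so a move that looked profitable when it was chosen is still profitable when it is made.

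**Asynchronous agents.** Suppose instead that each agent probes its path, adjusts its rate and probes again, at whatever pace the network allows. While a slow agent waits, fast agents may act any number of times and change its prices completely. Its move may then be harmful, and the potential of [3] may decrease. A synchronizer [2] would restore the rounds, but it needs state, and one crashed agent blocks it. Scaling down the steps by the ratio of the agents' speeds requires a bound on that ratio.

**The role of inertia.** We show that inertia alone solves the problem. To mislead slow agents, the adversary must make fast agents move the prices. Changing the price of a unit-capacity edge by $\delta$ takes flow changes worth $|\delta|/\mu$. Because of inertia, these changes earn a profit of about $\alpha|\delta|/\mu$. The pending moves on the edge amount to $O(\beta)$ units of flow, so they lose only $O(\beta|\delta|)$. The profit covers the loss when $\beta\mu\ll\alpha$. When $\beta\mu\gg\alpha$, we turn the deficit into a pump that keeps flow away from the valuable commodities forever.

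## 2 Asynchronous greedy framework and our results

We are given a directed graph with capacities $c(e)$ and a set $\mathcal P$ of at most $k$ paths, each with at most $L$ edges. Path $p$ has benefit $b_p\in[1/B,1]$ and bottleneck capacity $c(p)=\min_{e\in p}c(e)$. The throughput of a flow $f$ is $U(f)=\sum_p b_pf(p)$, and $U^*$ is its maximum over feasible flows.

**Asynchronous execution.** Agent $p$ repeats the following *cycle*. It reads the loads of its edges one at a time, chooses a new rate, and adds the change of rate to its edges one at a time. Only single reads and single additions, called *writes*, are atomic. An adversarial *schedule* interleaves these steps.

Let $f_e(p)$ be the rate of $p$ currently registered at $e$. Let $f(e)=\sum_{p\ni e}f_e(p)$, so that the load of $e$ is $f(e)/c(e)$. The state is *feasible* if all loads are at most 1. The flow delivered on $p$ is $f(p)=\min_{e\in p}f_e(p)$, and $U=U(f)$. An execution starts from an arbitrary feasible flow, with no cycle in progress.

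As usual, we measure time by cutting the execution into *rounds*. These are consecutive minimal intervals in which every agent performs at least one whole cycle. The agents cannot observe rounds, and may perform any number of cycles in one. A schedule is *fair* if it has infinitely many rounds.

The *price* of an edge is
$$y_e=\phi\big(f(e)/c(e)\big),\qquad \phi(\ell)=\mu\exp[\mu(\ell-1)].$$

**Theorem 1 (Convergence).** *Let $0<\epsilon\le 1/20$, $\lambda=\ln(LB/\epsilon)$, $\mu=3\lambda/\epsilon$, $0<\alpha\le\epsilon$ and $0<\beta\le\alpha/(16\mu)$. The mechanism of Fig. 2 maintains feasibility under every schedule. Put $T=\frac{\mu}{\alpha\beta}\ln\frac k\beta$.*

1. *Under every fair schedule, $U\ge(1-7\epsilon)U^*$ at all times after $O(T\log\frac1\epsilon)$ rounds. For $\alpha=\epsilon$ and $\beta=\alpha/(16\mu)$, this number of rounds is*
$$O\!\left(\frac{\lambda^2\,\log(k\lambda/\epsilon)\,\log(1/\epsilon)}{\epsilon^4}\right).$$
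2. *Suppose some agents crash, possibly in mid-cycle, leaving flow $z(e)$ on edge $e$, and the others run forever. Let $g$ be any flow of the survivors with $g(e)\le\max\{0,(1-\epsilon)c(e)-z(e)\}$ for all $e$. Once the survivors have completed $O(T\lambda)$ rounds after the last crash, their throughput is always at least $U(g)-6\epsilon U^*$.*

**Response rules.** Our lower bounds allow a more general reaction to prices. A *response rule* consists of a steepness $\mu\ge1$, floors $0\le\ddot f(p)\le c(p)/k$, and a nondecreasing function $h:\mathbb R\to[-\ln2,\ln2]$ with $h(0)=0$. An agent that reads prices with sum $\hat y(p)$ computes its *margin* $x=\ln(b_p/\hat y(p))$ and multiplies its rate by $\exp h(x)$. If $h(x)>0$ and the result is below $\ddot f(p)$, it is rounded up to $\ddot f(p)$.

The *inertia* and the *speed* of the rule are
$$\alpha_h=\sup\{|x|:h(x)=0\},\qquad \beta_h=\min\{h(1),-h(-1)\}.$$
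The rule is *balanced* if $\max\{h(1),-h(-1)\}\le2\beta_h$. The mechanism of Theorem 1 is a balanced response rule, with $\alpha_h$ and $\beta_h$ within a factor 2 of $\alpha$ and $\beta$. A rule that reacts in proportion to small margins has $\alpha_h=0$.

**Theorem 2 (Inertia is necessary).** *Consider a response rule, and let $\mu,B\ge64$. Suppose that some $\gamma>0$ satisfies*
$$\alpha_h\le\gamma\le\min\{1,\ \mu\beta_h/200\}\qquad\text{and}\qquad k\ge104(\mu/\gamma)^2 .$$
*Then there are a single-edge network, a feasible initial flow and a fair schedule for which $U\le 14\,U^*/\min\{\mu,B\}$ at all times.*

Thus, for large $k$ and $B$, the condition $\beta=O(\alpha/\mu)$ of Theorem 1 is tight. A rule with zero inertia and any positive speed fails with $O(\mu^2+\beta_h^{-2})$ commodities.

Call a rule *$\epsilon$-correct* if it maintains feasibility and at some time reaches $U\ge(1-\epsilon)U^*$. We require this for every network with parameters $k$, $B$ and $L=3$, every feasible start, and every fair schedule.

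**Theorem 3 (Time lower bound).** *Let $\epsilon$ be smaller than a suitable absolute constant, and let $B\ge64$. For every $\epsilon$-correct balanced response rule with $k\ge26(\mu/\epsilon)^2$, there is an execution with $L=3$ in which $U<(1-\epsilon)U^*$ throughout the first*
$$\Omega\!\left(\frac{\log^2B\cdot\log k}{\epsilon^4}\right)$$
*rounds.*

For $L=3$, $B\ge1/\epsilon$ and $k$ in this range, Theorems 1 and 3 match up to a factor $O(\log\frac1\epsilon)$. The lower bounds concern response rules, and we do not claim them for all stateless algorithms.

### 2.1 Previous work

**Algorithms that see current loads.** The mechanism is that of [3] with different parameters. We also take from [3] the potential "benefit minus penalty", the notion of mileage, and the observation that no path can stay cheap for long. Stateless algorithms were extended to positive linear programs in [4] and to fair packing in [12]. These works need no global clock, and [3] remarks that agents may act at different speeds if each acts at most once per round. Their agents, however, react to current loads. Synchronous algorithms with a better dependence on $\epsilon$ appear in [1, 11].

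| Reference | Stateless | Timing assumption | Rounds |
|---|---|---|---|
| [11] | no | synchronous | $\tilde O(\epsilon^{-2})$ |
| [1] | partly | synchronous | $\tilde O(\epsilon^{-3})$ |
| [3] | yes | synchronous | $\tilde O(\epsilon^{-6})$ |
| [4] | yes | current loads | $\tilde O(\epsilon^{-5})$ |
| [7] | yes | fixed delays | $\tilde O(B\epsilon^{-3})$, for the time average |
| this paper | yes | any fair schedule | $\tilde O(\epsilon^{-4})$ |

Fig. 1: Near optimal algorithms that apply to flow control. Here $\tilde O$ hides poly-logarithmic factors.

**Algorithms with delays.** The closest result with delays is that of Garg and Young [7]. They allow a different fixed round-trip time on each path, and bound the time-averaged throughput in a model with packet loss. They also ask whether variable latencies can destabilize their protocol.

Control-theoretic work gives conditions for local [8, 14] and global [10, 15] asymptotic stability under delays. For general asynchronous iterations, the classical conditions are a max-norm contraction or a step size that depends on a delay bound [5].

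Cheung and Cole [6] analyze asynchronous tatonnement, where each step is scaled by the elapsed time and that time is bounded. Our debt term is in the spirit of their amortization. The fact that each agent has only one update outstanding is also exploited in [13].

We know of no earlier poly-logarithmic bound for stateless flow control with arbitrarily stale readings, and of no counterpart to Theorems 2 and 3.

## 3 The mechanism

The agents know $k$ and the parameters $\mu,\alpha,\beta$ of Theorem 1. The floor is $\ddot f(p)=\beta c(p)/k$. Between cycles, an agent keeps only its rate $\rho$.

> **Repeat forever:**
>
> 1. *(Probe)* For each $e\in p$, read the load of $e$, and let $\hat y_e$ be its price. Put $\hat y(p)=\sum_{e\in p}\hat y_e$.
> 2. *(Decide)* If $\hat y(p)<(1-\alpha)b_p$, let $\rho'=\max\{(1+\beta)\rho,\ddot f(p)\}$. If $\hat y(p)>(1+\alpha)b_p$, let $\rho'=(1-\beta)\rho$. Otherwise let $\rho'=\rho$.
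> 3. *(Update)* For each $e\in p$, add $\Delta_p=\rho'-\rho$ to $f(e)$. Set $\rho\leftarrow\rho'$.

Fig. 2: The mechanism for commodity $p$.

We call a cycle *cheap* in the first case of step 2, and *expensive* in the second.

## 4 Analysis

**Notations.** We prove both parts of Theorem 1 together. For part 1, all agents survive, $z=0$, and $g$ is $1-\epsilon$ times an optimal flow. Except in Lemma 1, sums over paths, the throughput $U$, and rounds refer to the survivors only. We begin the analysis one round after the last crash, so every cycle in progress has started after that crash.

Let $y_e^0=\phi(z(e)/c(e))$. The *penalty* is $\Phi=\sum_e\Phi_e$, where
$$\Phi_e=\int_{z(e)}^{f(e)}\phi\big(\xi/c(e)\big)\,d\xi=\frac{c(e)}{\mu}\,(y_e-y^0_e)\ge0. \tag{1}$$
At the current prices, the cost of the survivors' flow is $\Gamma=\sum_e y_e\,(f(e)-z(e))$, and the cost of $g$ is $\Lambda=\sum_e y_e\,g(e)$. Since $1/\epsilon\le\exp\lambda$ and $3\lambda\le\exp\lambda$, we have
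$$\phi(1-\epsilon)=\frac{3\lambda}{\epsilon}\exp(-3\lambda)\le\frac{\epsilon}{LB}. \tag{2}$$

We fix the entire execution. We may therefore refer to the readings $\hat y_e$ and the change $\Delta_p$ of a cycle from the moment it starts. Split the benefit of $p$ among its edges in proportion to these readings:
$$b_{p,e}=b_p\,\hat y_e/\hat y(p).$$
Define the *reference price* $r_{p,e}$ to be $(1-\alpha)b_{p,e}$ if $\Delta_p>0$, and $(1+\alpha)b_{p,e}$ if $\Delta_p<0$. By step 2,
$$\Delta_p\,(\hat y_e-r_{p,e})\le0. \tag{3}$$
A pair $(p,e)$ is *open* if, in a cycle with $\Delta_p\neq0$, agent $p$ has read $e$ but has not yet written to it.

**Definition 1.** *The* credited benefit, *the* debt *and the* potential *are*
$$V=\sum_p\sum_{e\in p}b_{p,e}f_e(p),\qquad D=2\sum_{(p,e)\text{ open}}\big[\Delta_p(y_e-r_{p,e})\big]^+,\qquad \Psi=V-\Phi-D .$$

Between two cycles all the values $f_e(p)$ agree, and $p$ contributes $b_pf(p)$ to $V$ however its benefit is split. So $V$ changes only at writes.

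### 4.1 Preliminary observations

**Lemma 1.** *Under every schedule the state is always feasible.*

*Proof.* Let $\theta=1-(\ln\mu)/\mu$, so that $\phi(\theta)=1$. A cheap cycle reads a load below $\theta$ on each of its edges.

Fix an edge $e$ and a time $t$. If the load of $e$ has never been below $\theta$, no increase has been written to $e$, and we are done. Otherwise let $t'\le t$ be the last time at which the load was below $\theta$. Every increase written to $e$ in $(t',t]$ belongs to a cycle that had read $e$ by time $t'$. Each agent has at most one such cycle, and the old rate of that cycle is the value of $f_e(p)$ at time $t'$. These increases therefore total at most $\beta\theta c(e)+\sum_{p\ni e}\ddot f(p)\le2\beta c(e)$. The load at time $t$ is at most $\theta+2\beta\le1$. □

In particular $U\le U^*$. If $(p,e)$ is open, then $|\Delta_p|\le\beta f_e(p)+\ddot f(p)$. Hence every edge satisfies
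$$\sum_{p:\,(p,e)\text{ open}}|\Delta_p|\le2\beta c(e). \tag{4}$$

**Lemma 2.** *Let $U^+=\sum_pb_p\max_{e\in p}f_e(p)$. At all times,*
$$U\le V\le U^+\le U+3\beta U^*,\qquad \sum_e\big(f(e)-z(e)\big)\le2LB\,U^*,\qquad D\le\frac\alpha4\Phi+7\beta U^*.$$

*Proof.* During a cycle each $f_e(p)$ equals $\rho$ or $\rho'$, and $\rho'\ge(1-\beta)\rho$. So $|\Delta_p|\le2\beta f(p)+\ddot f(p)$. The flow $\ddot f/\beta$ is feasible, so the cycles in progress satisfy $\sum_pb_p|\Delta_p|\le3\beta U^*$. This gives the first claim. The second follows because its left side is at most $LB\,U^+$.

An open pair with $\Delta_p>0$ has $r_{p,e}\ge\hat y_e\ge y_e^0$. By (4) and (1), such pairs contribute at most $4\beta\sum_ec(e)(y_e-y_e^0)=4\beta\mu\Phi\le\alpha\Phi/4$ to $D$. The pairs with $\Delta_p<0$ contribute at most $2\sum_p|\Delta_p|(1+\alpha)b_p\le7\beta U^*$. □

### 4.2 Mileage definitions

**Definition 2.** *An* epoch *is an interval of $\tau=\lceil\frac2\beta\ln\frac k\beta\rceil+2$ rounds. The* mileage *$\nabla_e$ of an edge in an epoch is the total variation of $y_e$ during the epoch. The total mileage is $\nabla=\sum_ec(e)\nabla_e$.*

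The next theorem says that every price movement raises the potential, even one caused by a stale reading. We prove it in Section 5.

**Theorem 4 (Potential increase).** *The potential $\Psi$ never decreases. In an epoch it increases by at least $\frac{\alpha}{4\mu}\nabla$.*

### 4.3 Main theorems

Conversely, small mileage certifies near optimality. We prove this in Section 6.

**Theorem 5 (Optimality).** *At the start of an epoch with mileage $\nabla$,*
$$\Gamma\le U+2\epsilon U^*+2\nabla\qquad\text{and}\qquad\Psi\ge U(g)-5\epsilon U^*-4\nabla .$$

*Proof of Theorem 1.* Feasibility is Lemma 1. Define the gap $G=U(g)-5\epsilon U^*-\Psi$. By Theorem 4 it never increases. Once $G\le\epsilon U^*/2$, Lemma 2 gives at all later times
$$U\ge\Psi-3\beta U^*\ge U(g)-6\epsilon U^*.$$
It remains to bound the time until this happens.

By Lemma 2, $G\le U^*+2\Phi$. Prices are at most $\mu$, so $\Phi\le\Gamma\le2\mu LB\,U^*$, and initially $G\le5\mu LB\,U^*$. At the start of an epoch, Theorem 5 gives $G\le4\nabla$. By Theorem 4, the gap at the end of the epoch is at most $(1-\frac{\alpha}{16\mu})G$. So $O(\lambda\mu/\alpha)$ epochs suffice, which proves part 2.

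For part 1 we have $z=0$, and a large gap shrinks faster. An edge of load at least $1/2$ has $\Phi_e\le2f(e)y_e/\mu$ by (1). The other edges contribute at most $2\epsilon U^*$ to $\Phi$, by (2) and Lemma 2. With Theorem 5, at the start of an epoch,
$$\Phi\le2\Gamma/\mu+2\epsilon U^*\le U^*/2+4\nabla/\mu,\qquad\text{so}\qquad G\le2U^*+8\nabla/\mu .$$
If $G\ge4U^*$, then $\nabla\ge\mu G/16$, and the epoch reduces the gap by at least $\alpha G/64$. Thus $G\le4U^*$ after $O(\lambda/\alpha)$ epochs. Another $O(\frac\mu\alpha\log\frac1\epsilon)$ epochs give $G\le\epsilon U^*/2$. Since $\lambda\le\mu$ and $U(g)=(1-\epsilon)U^*$, part 1 follows. □

## 5 Potential increase: proof of Theorem 4

A read changes neither $V$ nor $\Phi$. If it opens a pair, the new term of $D$ is zero by (3).

Now let $p$ write $\Delta=\Delta_p\ne0$ to $e$, moving the price from $y$ to $y+\delta$. Let $\bar y$ be the average price over the traversed interval of loads. By (1),
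$$\Delta\,\bar y=c(e)\,\delta/\mu,\qquad\text{and clearly}\qquad|\bar y-y|\le|\delta| . \tag{5}$$
The quantity $V-\Phi$ changes by $\Delta(b_{p,e}-\bar y)$. Write $r=r_{p,e}=\eta\,b_{p,e}$, where $\eta=1-\alpha\operatorname{sign}\Delta\in[\frac12,2]$. Then
$$\eta\,\Delta(b_{p,e}-\bar y)=\alpha|\Delta|\bar y-\Delta(\bar y-r).$$
Dividing by $\eta$ and using (5), we get
$$\Delta(b_{p,e}-\bar y)\ \ge\ \frac{\alpha}{2\mu}c(e)|\delta|-2\big[\Delta(y-r)\big]^+-2|\Delta||\delta| .$$

The write closes the pair $(p,e)$, which removes exactly $2[\Delta(y-r)]^+$ from the debt. The term of any other open pair $(q,e)$ grows by at most $2|\Delta_q||\delta|$. Summing over all pairs open at $e$ before the write, including $(p,e)$, we see that $\Psi$ grows by at least
$$\frac{\alpha}{2\mu}c(e)|\delta|-2|\delta|\sum_{q:\,(q,e)\text{ open}}|\Delta_q|\ \ge\ \Big(\frac{\alpha}{2\mu}-4\beta\Big)c(e)|\delta|\ \ge\ \frac{\alpha}{4\mu}c(e)|\delta| .$$
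The first inequality is (4). Adding over the writes of an epoch completes the proof. □

## 6 Optimality: proof of Theorem 5

All state variables refer to the start of the epoch. Each agent performs at least $\tau$ consecutive whole cycles within the epoch. Every reading of $e$ in these cycles is within $\nabla_e$ of $y_e$.

**The flow $g$ is not cheap.** If all these cycles of $p$ were cheap, its rate would reach $(1+\beta)^{\tau-1}\ddot f(p)>c(p)$, contradicting Lemma 1. Hence $\sum_{e\in p}(y_e+\nabla_e)\ge(1-\alpha)b_p$. Multiplying by $g(p)$, summing, and using $g(e)\le c(e)$, we obtain
$$\Lambda\ge(1-\alpha)U(g)-\nabla. \tag{6}$$

**The current flow is not expensive.** Call $p$ *falling* if all its whole cycles in the epoch are expensive. Any other path has a cycle with $\hat y(p)\le(1+\alpha)b_p$, so it satisfies
$$\sum_{e\in p}(y_e-\nabla_e)f_e(p)\le(1+\alpha)\,b_p\max_{e\in p}f_e(p).$$

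A falling path begins its first whole cycle with rate at least $(1-\beta)f_e(p)$, for each $e\in p$. Since $\tau\ge1/\beta$, it then withdraws at least $f_e(p)/2$ units from $e$, all at prices at least $y_e-\nabla_e$. By (5), the sum of $|\Delta|\bar y$ over all writes to $e$ in the epoch equals $c(e)\nabla_e/\mu$. Therefore
$$\sum_{\text{falling }p\ni e}(y_e-\nabla_e)f_e(p)\le2c(e)\nabla_e/\mu .$$

We add the two bounds, and use $f(e)\le c(e)$ and Lemma 2:
$$\Gamma\le(1+\alpha)U^++(1+2/\mu)\nabla\le U+2\epsilon U^*+2\nabla. \tag{7}$$
This is the first claim of the theorem.

**The potential is large.** Let $\Phi(g)$ be the penalty when each edge carries $z(e)+g(e)$. Every edge used by $g$ then has load at most $1-\epsilon$, so (2) gives $\Phi(g)\le\epsilon U(g)$. By convexity, $\Phi(g)\ge\Phi+\Lambda-\Gamma$. With (6), (7) and $U(g)\le U^*$, this yields
$$U-\Phi\ge U(g)-4\epsilon U^*-3\nabla .$$
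Finally, by Lemma 2,
$$\Psi\ge\Big(1+\frac\alpha4\Big)(U-\Phi)-\frac\alpha4U-7\beta U^*\ge U(g)-5\epsilon U^*-4\nabla.\qquad\square$$

## 7 Necessity of inertia: proof of Theorem 2

A *ladder* of agents with closely spaced benefits can sweep the price over a wide range, while each agent sees only a tiny margin. A low-benefit *pump* uses stale readings to turn the sweep around at both ends. The ladder is analogous to the slow rotation of a vector by many nearly parallel projections, as in [9].

**The network.** There is one edge, of capacity 1. Put
$$s=\gamma/\mu\le\beta_h/200,\qquad M=\min\{\mu,B\},\qquad J=\lfloor(\ln M)/\gamma\rfloor,\qquad H=J\gamma .$$
Then $2\le\ln M-1\le H\le\ln M$. We say that the edge is at *level* $u$ if its price is $\exp(u\gamma-H)$. Its load is then $1-(\ln\mu+H)/\mu+us$, which is at most 1 for $u\le J+4$.

There are $J+2$ groups of $n=\lceil12/s\rceil$ agents each. For $0\le j\le J$, the group called *rung* $j$ has benefit $\exp(j\gamma-H)$. The last group is the pump, with benefit $\exp(1-H)$. All benefits lie in $[1/B,1]$, and $U^*=1$. The *mass* of a group is the sum of its rates.

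Initially the level is $-3$, each rung has mass $s$, and rates are equal within each group. The pump then has mass
$$1-(\ln\mu+2H+4\gamma)/\mu\ \ge\ 1-(3\ln\mu+4)/\mu\ \ge\ 1/2 .$$
In particular $(J+1)s\le1/2$, so there are at most $13/s^2\le k$ agents.

**The ideal period.** Suppose first that the masses can be controlled exactly. We repeat the following steps.

1. At level $-3$, pump agents read. Their margin is at least 1, and they decide on increases totalling $5s$.
2. For $j=0,\dots,J$, rung $j$ gains mass $s$, raising the level from $j-3$ to $j-2$.
3. The pump agents write, raising the level to $J+3$.
4. Pump agents read. Their margin is at most $1-H\le-1$, and they decide on decreases totalling $5s$.
5. For $j=J,\dots,0$, rung $j$ loses mass $s$, lowering the level from $j+3$ to $j+2$.
6. The pump agents write, lowering the level to $-3$.

All masses are now back at their initial values. Each rung moves at a margin of the correct sign and of absolute value at least $2\gamma$.

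**Realizing the period.** Let $\sigma=s$ for a rung and $\sigma=1/2$ for the pump. The ideal mass of a group stays in $[\sigma,2\sigma]$, and the values $\sigma$ sum to at most 1. We maintain two invariants for each group.

- Every rate lies in $[\sigma/(8n),\,12\sigma/n]$.
- Between its moves, the group's mass is within $6\sigma/n\le\sigma s/2$ of the ideal mass.

The floors play no role, because $1/k\le s/(8n)$. An agent is *eligible to rise* if its rate is at most $6\sigma/n$, and *eligible to fall* if its rate is at least $\sigma/(4n)$. Since $|h|\le\ln2$, an eligible move preserves the first invariant and changes the mass by at most $6\sigma/n$.

We implement each ideal move with eligible agents, stopping as soon as the mass reaches or passes its ideal target. This preserves the second invariant, so errors do not accumulate. The mass of a group thus stays in $[\sigma/2,3\sigma]$, and the level stays within $1/2$ of the ideal range of the current move. At least half of the agents are eligible to rise, and they hold mass at least $\sigma/16$. The agents eligible to fall hold mass at least $\sigma/4$.

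For a rung, we run whole cycles of eligible agents, one after another. Their margins have the correct sign and absolute value at least $3\gamma/2>\alpha_h$. By the monotonicity of $h$ and the first invariant, each cycle makes progress bounded away from zero. So the target is reached.

For the pump, we let distinct eligible agents read until their pending changes suffice to reach the target. The bounds on their margins in steps 1 and 4 still hold. The change needed is less than $6s<\beta_h/32$. The available increase is at least $\beta_h/32$, and the available decrease is at least $(1-\exp(-\beta_h))/8\ge\beta_h/16$. So these targets are reached as well.

**Fairness.** The error in a mass is less than $s$, so every move uses at least one agent. In each period we designate one agent per group, in round-robin order. If it is eligible to rise, it goes first in its group's upward move. Otherwise it is untouched by that move and is eligible to fall, and it goes first in the downward move. The schedule is therefore fair.

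**Throughput.** At all times
$$U\le3s\sum_{i\ge0}\exp(-i\gamma)+\exp(1-H)\le3s\Big(1+\frac1\gamma\Big)+\frac{8}{M}\le\frac6\mu+\frac8M\le\frac{14}M.\qquad\square$$

## 8 Time lower bound: proof of Theorem 3

Put $\gamma=2\epsilon$ and $s=\gamma/\mu$, so that $k\ge104/s^2$. We first show that a correct rule must be slow.

**Lemma 3.** *The rule satisfies $\mu\ge(\ln B)/\epsilon$ and $\alpha_h\le\gamma$. Moreover $|h(x)|\le400s$ whenever $|x|\le1$.*

*Proof.* Put one agent of benefit $1/B$ on a unit edge, with rate $\max\{0,1-\ln(\mu B)/\mu\}$. It never moves. Correctness forces $\ln(\mu B)/\mu\le\epsilon$, which gives the first claim.

If $\alpha_h>\gamma$, then $h(\gamma)=0$ or $h(-\gamma)=0$. Put two agents of benefits $\exp(-\gamma)$ and 1 on a unit edge, and give all the flow to the first. Choose the load so that the price is $\exp(-\gamma)$ in the first case, and 1 in the second. Neither agent moves, and $U\le\exp(-2\epsilon)U^*<(1-\epsilon)U^*$. This contradicts correctness.

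If $\beta_h\ge200s$, then Theorem 2 applies and again contradicts correctness. So $\beta_h<200s$, and the last claim follows from balance and monotonicity. □

A small flow thus needs $\Omega((\log k)/s)$ cycles to become noticeable. We show that the adversary can undo this growth $\Omega(1/s)$ times. All cycles below run without interruption, so no reading is stale.

**The network.** There are two consecutive edges $e_1,e_2$ of capacity 1. Let $b=1/4$. Each $e_i$ carries an *incumbent* of benefit $b$, which uses no other edge.

Put $\kappa=2000s$ and $N=\lfloor1/(4\kappa)\rfloor$. There are $3N$ *challengers*, each entering through a private edge of capacity $\kappa$.

- For each $i$, there are $N$ *short* challengers that use $e_i$ and have benefit $b\exp(30\gamma)$.
- There are $N$ *long* challengers that use both edges and have benefit $2b\exp(20\gamma)$.

The number of commodities is $3N+2\le k$. Define the level $u_i$ by $y_{e_i}=b\exp(\gamma u_i)$, so that one level corresponds to $s$ units of flow. Initially every challenger has rate $\kappa/k$, and the incumbents fill the edges to level 0.

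A challenger is *dormant* until the adversary *wakes* it. This is only a label, and dormant challengers also act in every round. We will keep their total rate at most $s$.

**Basic moves.** We use three facts, all valid for small $\epsilon$.

First, a private edge of load at most $1/2$ has price at most $\mu\exp(-\mu/2)\le\gamma/100$.

Second, the rule maintains feasibility, so one cycle of a challenger changes a level by at most $\kappa/s=2000$.

Third, while $|u_i|\le3000$, the incumbent on $e_i$ has margin in $[-1,1]$ and rate at least $0.9-2N\kappa\ge0.4$. By Lemma 3, one of its cycles changes $u_i$ by at most 500.

To *settle* $e_i$, we run its incumbent while $u_i<-2$, and then while $u_i>2$. This terminates because $\alpha_h\le\gamma$, and it leaves $u_i\in[-500,2]$. By the second and third facts, the schedule below keeps both levels in $[-3000,3000]$.

**A phase.** A phase starts with both edges settled and with every dormant rate at most $\kappa/k$. It has three parts.

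1. *Waiting.* Repeat $R=\lfloor(\ln k)/(800s)\rfloor$ times: run one cycle of every agent, settling both edges after each of these cycles. This completes at least $R$ rounds.

   A dormant challenger sees margin at most $530\gamma\le1$, and its floor is at most $\kappa/k$. Its rate therefore stays at most $(\kappa/k)\exp(400sR)\le\kappa/\sqrt k$. The total dormant rate is at most $3N\kappa/\sqrt k\le s$.

2. *Resetting the long challengers.* For each $i$, wake one short challenger on $e_i$ and run it until $u_i\ge25$. Before each of these cycles its rate is at most $526s\le\kappa/2$. So its cost is at most $b\exp(26\gamma)$, and its margin is at least $4\gamma$.

   Then run each dormant long challenger until its rate is at most $\kappa/k$. Together they release at most $s$ units of flow, so both levels stay at least 24 and their margins are at most $-4\gamma$. Settle both edges.

3. *Resetting the short challengers.* Do the following for $i=1$ and then for $i=2$. Wake one long challenger and run it until $u_i\ge34$, settling the *other* edge after each cycle. Before each of these cycles its rate is at most $535s\le\kappa/2$. So its cost is at most
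$$b\exp(34\gamma)+b\exp(2\gamma)+\gamma/100\le2b\exp(18.5\gamma),$$
   and its margin is at least $3\gamma/2$.

   Then run each dormant short challenger on $e_i$ until its rate is at most $\kappa/k$. The level $u_i$ stays at least 33, so their margins are at most $-3\gamma$. Settle both edges.

In parts 2 and 3 all rates are positive, and each running challenger has a margin of the required sign and of absolute value at least $3\gamma/2>\alpha_h$. So every loop terminates, and the phase restores its starting conditions.

**Throughput.** A phase wakes at most two challengers of each type. We can thus run $\lfloor N/4\rfloor$ phases while at least $N/2$ long challengers remain dormant.

Let the *premium* $\pi_p$ of a challenger be $b_p-b$ if it is short, and $b_p-2b$ if it is long. Every feasible flow has throughput at most $2b+\sum_p\pi_pf(p)$. Saturating all edges gives $U^*=2b+\kappa\sum_p\pi_p<1$. A long challenger has $\pi_p\ge10\gamma$. Throughout these phases, therefore,
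$$U^*-U\ge10\gamma\,(N\kappa/2-s)\ge\gamma>\epsilon U^* .$$
By Lemma 3, the number of rounds completed is at least
$$R\lfloor N/4\rfloor=\Omega\Big(\frac{\log k}{s^2}\Big)=\Omega\Big(\frac{\mu^2\log k}{\epsilon^2}\Big)=\Omega\Big(\frac{\log^2B\cdot\log k}{\epsilon^4}\Big).\qquad\square$$
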